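\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\renewcommand{\vec}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Number of Fixed Test Patterns for Chase-like Decoding on the AWGN Channel: A $d^{2/5}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chase-like decoder sorts the received symbols by reliability and calls a Bounded Minimum Distance decoder once for each of $z$ fixed patterns of flips and erasures. We ask how large $z$ must be to attain the high-SNR error exponent of Maximum Likelihood (ML) decoding on the AWGN channel with BPSK. For binary linear codes of dimension at least two and large minimum distance $d$, the answer is $\Theta(d^{2/5})$. An explicit set of at most $\lceil 7d^{2/5}\rceil$ flip patterns suffices, and even makes the error probability asymptotically equal to that of ML decoding. No set of at most $\frac12 d^{2/5}$ patterns suffices. The best earlier constructions known to us need order $\sqrt d$ patterns. For the same decoders we find the best squared Euclidean decoding radius as a function of $z$. It is $d-(\pi^2/4+o(1))\,d/z^2$ if $z\to\infty$ and $z=o(d^{2/5})$, and $d+\Theta(\sqrt z)$ if $7d^{2/5}\le z\le d$. If the patterns may only erase, $\Theta(\sqrt d)$ of them are necessary and sufficient. Both the main construction and its converse are built from the optimal erasure thresholds of Senger, Sidorenko and Zyablov.
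\end{abstract}

\section{Introduction}\label{sec:intro}

On the \emph{Additive White Gaussian Noise (AWGN)} channel at high signal-to-noise ratio (SNR), hard decision \emph{Bounded Minimum Distance (BMD)} decoding loses about $3$\,dB against \emph{Maximum Likelihood (ML)} decoding. Forney's \emph{Generalized Minimum Distance (GMD)} decoder \cite{forney} and Chase's third algorithm \cite{chase} recover this loss by repeated BMD decoding. Both sort the symbols by reliability and modify the hard decisions according to a fixed list of \emph{test patterns}. Forney's patterns erase symbols and Chase's patterns flip them. Both use about $d/2$ trials, where $d$ is the minimum Hamming distance of the code.

It is natural to ask how few trials are enough. Reduced GMD decoding was studied by Weber and Abdel-Ghaffar \cite{wag}. For Chase-like decoding, Arico and Weber \cite{aw} retained the ML error exponent with about $d/4$ trials. Weber and Fossorier \cite{wf} lowered this to $O(d^{2/3})$, and Tang and Huang \cite{th} to $O(d^{1/2+\epsilon})$ for every $\epsilon>0$. We also recall a later bound of about $2.2\sqrt d$ by Tang and coauthors, for which we cannot give an exact reference. All of these are constructions. We know of no earlier lower bound that grows with $d$ and holds for arbitrary sets of patterns. Pattern design has also been treated as a covering problem, using covering codes \cite{tokushige}, rate-distortion theory \cite{npn}, \cite{berman} and greedy algorithms \cite{janz}. Those works concern performance at a fixed SNR.

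Senger, Sidorenko and Zyablov \cite{ssz} approached the matter from the other side. They fixed the number $z$ of trials, let each trial erase the symbols below a reliability threshold, and derived equations for the optimal thresholds at high SNR. They did not evaluate the resulting error probability for $z>1$.

Here we show that their equations also govern arbitrary fixed test patterns, and we use this to find the order of the minimum number of patterns. Let $R(z)$ be the largest squared Euclidean radius within which some set of $z$ patterns always finds the transmitted codeword. The ML exponent is attainable exactly if $R(z)\ge d$. For code length $n\ge 3d/2$ and $d\to\infty$ we prove
\begin{equation}\label{eqn:summary}
R(z)-d=\begin{cases}
-\left(\frac{\pi^2}{4}+o(1)\right)d/z^2, & z\to\infty,\ z=o(d^{2/5}),\\[2pt]
\Theta(\sqrt z), & 7d^{2/5}\le z\le d,\\[2pt]
\Theta\big(\sqrt{d\ln(2z/d)}\big), & d\le z\le\exp(c_0d),
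\end{cases}
\end{equation}
where $c_0>0$ is an absolute constant. The sign changes between $z=\frac12d^{2/5}$ and $z=\lceil7d^{2/5}\rceil$.

The exponent $2/5$ comes from the balance of two effects. A set of $z$ patterns resolves the unknown reliability profile only approximately, which costs order $d/z^2$. On the other hand, $z$ patterns can form a covering code on the $d$ least reliable positions, which gains order $\sqrt z$. Our converse shows that no choice of patterns improves the order of either term. It concerns patterns that are fixed relative to the reliability order. It makes no claim about trials computed from the numerical reliability values or from the outcomes of earlier trials.

Section~\ref{sec:def} fixes the model and quotes two classical theorems. Section~\ref{sec:nested} turns the optimal thresholds into nested test patterns. Section~\ref{sec:general} treats arbitrary patterns and contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:erasure} shows that the exponent becomes $1/2$ without flips, and Section~\ref{sec:concl} concludes.

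\section{Definitions and Notations}\label{sec:def}

Let $\mathcal C$ be a binary linear code of length $n$ and minimum distance $d$. If its dimension is at least two, then $n\ge 3d/2$, because the three nonzero words of a two-dimensional subcode have total weight at most $2n$. With \emph{Binary Phase Shift Keying (BPSK)}, a uniformly chosen codeword is sent as $\vec c\in\{-1,+1\}^n$. The received vector $\vec y$ is $\vec c$ plus independent Gaussian noise of variance $\sigma^2$ per symbol.

We number the positions by increasing reliability $\alpha_i:=|y_i|$. Put $x_i:=c_i\,\mathrm{sign}(y_i)$, so that $x_i=-1$ marks a wrong hard decision. Then $\|\vec y-\vec c\|^2=\sum_i(\alpha_i-x_i)^2$. The least noise energy compatible with $\vec x\in\{-1,+1\}^n$ is
\begin{equation*}
D(\vec x):=\min_{0\le\alpha_1\le\cdots\le\alpha_n}\ \sum_{i=1}^n(\alpha_i-x_i)^2 .
\end{equation*}
Replacing $\alpha_i$ by $\min\{\alpha_i,1\}$ does not increase the sum, so we may assume $\alpha_n\le1$ in this minimum.

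A \emph{test pattern} is a vector $\vec v\in\{-1,0,+1\}^n$. In its trial, the $i$-th hard decision is flipped, erased or kept according to whether $v_i$ is $-1$, $0$ or $+1$. Twice the number of errors plus the number of erasures in the resulting word is
\begin{equation*}
\delta(\vec v,\vec x):=\sum_{i=1}^n(1-v_ix_i).
\end{equation*}
The BMD decoder is assumed to return $\vec c$ if and only if $\delta(\vec v,\vec x)<d$. A pattern without zeros is a \emph{flip pattern} and needs only an errors-only decoder. A pattern in $\{0,1\}^n$ is an \emph{erasure pattern}.

The \emph{Chase-like decoder} with pattern set $V$ performs one trial for every $\vec v\in V$. Among the codewords found, it outputs the one closest to $\vec y$. Let $P_V$ be the probability that it does not output $\vec c$, and let $P_{\mathrm{ML}}$ be the ML error probability. We say that $\vec x$ is \emph{missed} by $V$ if $\delta(\vec v,\vec x)\ge d$ for all $\vec v\in V$, and we define
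\begin{equation*}
R(V):=\min\{D(\vec x):\vec x\text{ is missed by }V\},\qquad R(z):=\max_{|V|\le z}R(V).
\end{equation*}
The minimum of the empty set is $\infty$. These quantities depend on the code only through $n$ and $d$. Their meaning is given by a standard fact.

\begin{lemma}\label{lem:exponent}
For fixed $\mathcal C$ and $V$ and $\sigma\to0$, we have $-2\sigma^2\ln P_{\mathrm{ML}}\to d$ and $-2\sigma^2\ln P_V\to\min\{R(V),d\}$. If $R(V)>d$, then $P_V/P_{\mathrm{ML}}\to1$.
\end{lemma}
\begin{IEEEproof}
The first limit follows from $Q(\sqrt d/\sigma)\le P_{\mathrm{ML}}\le|\mathcal C|\,Q(\sqrt d/\sigma)$, where $Q$ is the Gaussian tail function.

Let $M$ be the event that no trial returns $\vec c$. It implies $\|\vec y-\vec c\|^2\ge R(V)$. Conversely, if $R(V)$ is finite, take $\vec x$ and $\vec\alpha$ attaining it. An arbitrarily small perturbation makes $\vec\alpha$ positive and strictly increasing, and then $M$ contains a ball around the point $(c_ix_i\alpha_i)_i$. Hence $-2\sigma^2\ln\Pr(M)\to R(V)$. The remaining claims follow from
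\begin{equation*}
\max\{P_{\mathrm{ML}},\Pr(M)\}\le P_V\le P_{\mathrm{ML}}+\Pr(M).
\end{equation*}
\end{IEEEproof}

We use two published results.

\emph{Hobby--Rice theorem} \cite{hr}. For real integrable functions $\phi_1,\dots,\phi_z$ on $[0,N]$ there are points $0=a_0\le a_1\le\cdots\le a_{z+1}=N$ with the following property. The function $s$ that equals $(-1)^j$ on $I_j:=(a_{j-1},a_j]$, $j=1,\dots,z+1$, satisfies $\int_0^N s\phi_l=0$ for all $l$.

\emph{Spencer's theorem} \cite{spencer}. There is an absolute constant $K$ such that for every $z\times N$ matrix $A$ with $N\le z$ and entries in $[-1,1]$,
\begin{align}
\min_{\vec\chi\in\{-1,+1\}^N}\|A\vec\chi\|_\infty&\le K\sqrt z,\label{eqn:sp1}\\
\min_{\vec\chi\in\{-1,+1\}^N}\|A\vec\chi\|_\infty&\le K\sqrt{N\ln(2z/N)}.\label{eqn:sp2}
\end{align}
In (\ref{eqn:sp1}) one can take $K=6$ for all sufficiently large $z$.

Throughout, $u_+:=\max\{u,0\}$.

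\section{The Nested Patterns Case}\label{sec:nested}

We begin with the thresholds. As $\sigma\to0$, the probability that a transmitted $+1$ is received in a given interval has an exponent proportional to the squared distance from $+1$ to that interval. The optimality conditions of \cite[Theorems 1 and 2]{ssz} then become
\begin{equation}\label{eqn:thr}
(1-T_1)^2=\mu,\qquad (1+T_j)^2+(1-T_{j+1})^2=2\mu\quad(j=1,\dots,z),
\end{equation}
where $T_{z+1}:=1$. We need only these equations, and none of the approximations that led to them.

\begin{lemma}\label{lem:thr}
For every $z\ge1$, the system (\ref{eqn:thr}) has a unique solution with $\mu\in(\frac12,1)$ and $0<T_1<\cdots<T_z<T_{z+1}=1$. Writing $\mu_z=1-\eps_z$ for its value of $\mu$, we have
\begin{equation}\label{eqn:eps}
\frac{\pi^2}{4(z+3)^2}\le\eps_z\le\frac{\pi^2}{4z^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $\mu\in[\frac12,1]$ put $T_1:=1-\sqrt\mu$ and $T_{j+1}:=1-\sqrt{(2\mu-(1+T_j)^2)_+}$ for $j<z$. These numbers lie in $[0,1]$ and are continuous and nonincreasing in $\mu$. Hence $2\mu-(1+T_z)^2$ is continuous and strictly increasing. It is negative at $\mu=\frac12$ and positive at $\mu=1$, so it has a unique zero. At this zero $T_z<1$. None of the radicands vanishes there, since otherwise $T_z=1$. Thus (\ref{eqn:thr}) holds, and every solution arises in this way.

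Put $a:=\sqrt{\eps_z}$ and $\Delta_j:=T_{j+1}-T_j$. Equation (\ref{eqn:thr}) gives $\Delta_j=a^2+\frac12(T_j^2+T_{j+1}^2)>0$, or equivalently $\Delta_j(1-\Delta_j/2)=a^2+T_jT_{j+1}$. Therefore
\begin{equation*}
\arctan\frac{T_{j+1}}a-\arctan\frac{T_j}a=\arctan\frac{a}{1-\Delta_j/2}.
\end{equation*}
Summing over $j$ yields
\begin{equation*}
\frac\pi2=\arctan a+\arctan\frac{T_1}{a}+\sum_{j=1}^z\arctan\frac a{1-\Delta_j/2}.
\end{equation*}
We have $T_1\le a^2$, $(1-\Delta_j/2)^{-1}\le1+\Delta_j$ and $\sum_j\Delta_j\le1$. So the right side is at most $(z+3)a$, which proves the lower bound. The right side is also at least $(z+1)\arctan a$. Thus $a\le\tan\frac{\pi}{2(z+1)}\le\frac\pi{2z}$, where the last step uses $\sin t\le t$ and $\cos t\ge1-2t/\pi$ on $[0,\pi/2]$.
\end{IEEEproof}

The threshold decoder of \cite{ssz}, whose $j$-th trial erases the symbols with $\alpha_i\le T_j$, has squared radius exactly $\mu_zd$. This follows from Forney's averaging argument. Put $W_0:=0$ and $W_j:=(1+T_j)^2/\mu_z-1$, so that $W_0<\cdots<W_z=1$, and average $\delta$ over the trials with weights $W_j-W_{j-1}$. A symbol whose reliability exceeds exactly $j$ of $T_1,\dots,T_z$ contributes $1-W_jx_i$, and (\ref{eqn:thr}) gives $(\alpha_i-x_i)^2\ge\mu_z(1-W_jx_i)$. So failure of all trials requires noise energy at least $\mu_zd$. Equality holds for $d$ correct symbols of reliability $T_1$ and no other noise.

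We now obtain almost the same radius from fixed patterns. Let $\vec p_k$ erase, and let $\vec f_k$ flip, the first $k$ positions, all others being kept. Fix $m\ge1$ and let $T_1,\dots,T_{m+1}$ solve (\ref{eqn:thr}) for $z=m$. Define $w_0,\dots,w_{m+1}\ge0$ by
\begin{equation*}
w_j:=\frac{1-T_j}{1+T_j}\,w_{j-1}\quad(j=1,\dots,m+1),\qquad w_0+2\sum_{j=1}^m w_j=d.
\end{equation*}
Put $\kappa_j:=w_0+2\sum_{i=1}^{j-1}w_i$ for $j=1,\dots,m+1$. Note that $w_{m+1}=0$ and $\kappa_{m+1}=d$. Let $G_m$ consist of one nearest integer to each of $\kappa_1,\dots,\kappa_m$, and let $G_m'$ consist of all their floors and ceilings.

Let $e(\vec x)$ be the number of positions $i>d$ with $x_i=-1$. The next lemma bounds the loss of the nested patterns. Its last term shows that errors outside the $d$ least reliable positions require additional noise energy.

\begin{lemma}\label{lem:key}
Let $(G,\eta)$ be $(G_m,\frac12)$ or $(G_m',0)$. Suppose that $\delta(\vec p_k,\vec x)\ge d$ for all $k\in G$. With $E:=\eps_md$ and $r:=\min\{2e(\vec x),d\}$,
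\begin{equation*}
D(\vec x)\ge d-E-2\eta+\tfrac13\big(\sqrt r-\sqrt E\big)_+^2 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The intervals $J_j:=[\kappa_j-w_{j-1},\kappa_j+w_j]$, $j=1,\dots,m+1$, tile $[0,d]$. Let $g$ equal $T_j$ on the interior of $J_j$, and let $h(t):=\int_t^dg$. By definition of $w_j$,
\begin{equation}\label{eqn:w}
T_j(w_{j-1}+w_j)=w_{j-1}-w_j.
\end{equation}
So $h$ equals $w_{j-1}$ at the left end of $J_j$ and $w_j$ at its right end. It is linear on $J_j$ and agrees at both ends with the convex function $|t-\kappa_j|$. Hence
\begin{equation}\label{eqn:near}
|t-\kappa_j|\le h(t)\qquad(t\in J_j).
\end{equation}
By (\ref{eqn:w}) and then (\ref{eqn:thr}),
\begin{equation*}
\int_0^d(1-g^2)=\sum_{j=1}^{m+1}\left[w_{j-1}(1-T_j)^2+w_j(1+T_j)^2\right]
=\mu_m\Big(w_0+2\sum_{j=1}^mw_j\Big)=\mu_md.
\end{equation*}
Thus the numbers $g_i:=\int_{i-1}^ig$ satisfy $\sum_{i=1}^dg_i^2\le\int_0^dg^2=E$.

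Let $e:=e(\vec x)$ and $F(k):=\delta(\vec p_k,\vec x)$. Then $F(k)-F(k-1)=x_k$ and $F(d)=d+2e$, and $F\ge d$ on $G\cup\{d\}$. By (\ref{eqn:near}), every integer $k\in[0,d]$ is within $h(k)+\eta$ of this set. Hence $F(k)\ge d-h(k)-\eta$, and
\begin{equation*}
\sum_{i=k+1}^dx_i=F(d)-F(k)\le 2e+h(k)+\eta.
\end{equation*}
The same sum is also at most $d-k$. Let $b_i:=1$ for $d-r<i\le d$ and $b_i:=0$ otherwise. Since $\sum_{i=k+1}^db_i=\min\{2e,d-k\}$, we get
\begin{equation*}
\sum_{i=k+1}^dx_i\le\sum_{i=k+1}^d(b_i+g_i)+\eta .
\end{equation*}
Let $0=:\alpha_0\le\alpha_1\le\cdots\le\alpha_n\le1$. Multiplying by $\alpha_{k+1}-\alpha_k$ and summing over $0\le k<d$ gives
\begin{equation*}
\sum_{i=1}^d\alpha_ix_i\le\sum_{i=1}^d\alpha_i(b_i+g_i)+\eta .
\end{equation*}
The positions beyond $d$ contribute energy at least $e(1+\alpha_d)^2\ge\frac12\sum_{i=1}^db_i(1+\alpha_i)^2$. Altogether,
\begin{equation*}
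\sum_{i=1}^n(\alpha_i-x_i)^2\ge d-2\eta+\sum_{i=1}^d\Big[\alpha_i^2-2\alpha_i(b_i+g_i)+\frac{b_i}2(1+\alpha_i)^2\Big].
\end{equation*}
If $b_i=0$, the bracket is at least $-g_i^2$. If $b_i=1$, it equals
\begin{equation*}
\tfrac32\alpha_i^2-(1+2g_i)\alpha_i+\tfrac12\ \ge\ \tfrac12-\tfrac16(1+2g_i)^2=-g_i^2+\tfrac13(1-g_i)^2 .
\end{equation*}
Finally, the triangle inequality in $\mathbb R^r$ gives $\sum_ib_i(1-g_i)^2\ge(\sqrt r-\sqrt E)_+^2$.
\end{IEEEproof}

\begin{theorem}\label{thm:nested}
For all $n\ge d$ and $z\ge1$, both of the sets $\{\vec p_k:k\in G_z\}$ and $\{\vec f_k:k\in G_z\cup\{0\}\}$ have $R(V)\ge\mu_zd-1$. In particular,
\begin{equation*}
R(z)\ge\mu_zd-1\ge d-\frac{\pi^2d}{4z^2}-1 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For the first set, apply Lemma~\ref{lem:key} and drop its last term. For the second, note that
\begin{equation}\label{eqn:flip}
\delta(\vec p_k,\vec x)=\tfrac12\big(\delta(\vec f_0,\vec x)+\delta(\vec f_k,\vec x)\big),
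\end{equation}
so a vector missed by the second set is missed by the first. The final inequality follows from (\ref{eqn:eps}).
\end{IEEEproof}

\section{The General $z$ Patterns Case}\label{sec:general}

We now allow arbitrary patterns and start with the converse. It uses the rounding method of Lov\'asz, Spencer and Vesztergombi \cite{lsv}, with one additional linear inequality.

\begin{lemma}\label{lem:round}
Let $A$ be a matrix with $z$ rows, $N$ columns and entries in $[-1,1]$. Let $\vec\alpha\in\mathbb R^N$, and let $\vec\xi\in[-1,1]^N$ have at most $z$ coordinates different from $\pm1$. Then there is $\vec x\in\{-1,+1\}^N$ with
\begin{equation*}
\|A(\vec x-\vec\xi)\|_\infty\le2K\sqrt z\qquad\text{and}\qquad\langle\vec\alpha,\vec x\rangle\ge\langle\vec\alpha,\vec\xi\rangle,
\end{equation*}
where $K$ is as in (\ref{eqn:sp1}).
\end{lemma}
\begin{IEEEproof}
We leave the coordinates equal to $\pm1$ unchanged, so we may assume $N\le z$. Suppose first that all $1+\xi_i$ are multiples of $2^{-L}$ for an integer $L\ge0$. For $l=L,L-1,\dots,0$ do the following. Let $S$ be the set of $i$ for which the current $1+\xi_i$ is an odd multiple of $2^{-l}$. By (\ref{eqn:sp1}) there is a vector $\vec\chi$ with entries $\pm1$ on $S$ and $0$ elsewhere such that $\|A\vec\chi\|_\infty\le K\sqrt z$. After negating it if necessary, $\langle\vec\alpha,\vec\chi\rangle\ge0$. Replace $\vec\xi$ by $\vec\xi+2^{-l}\vec\chi$.

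After this step all $1+\xi_i$ lie in $[0,2]$ and are multiples of $2^{-l+1}$. So the process ends in a sign vector, and $\sum_l2^{-l}<2$ gives the bound. A general $\vec\xi$ is a limit of dyadic vectors. Since there are finitely many sign vectors, one of them works along a subsequence and hence in the limit.
\end{IEEEproof}

The next theorem says that $z$ arbitrary patterns cannot beat $z+1$ optimal thresholds by more than $O(\sqrt z)$ in squared radius. In its proof, the thresholds serve as the reliabilities of a received vector on which every trial fails.

\begin{theorem}\label{thm:converse}
Let $z\ge1$ and $N:=d+\lceil2K\sqrt z\,\rceil$, with $K$ as in (\ref{eqn:sp1}). If $n\ge N$, then
\begin{equation*}
R(z)\le\mu_{z+1}N+2\le d-\frac{\pi^2d}{4(z+4)^2}+2K\sqrt z+3 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $|V|\le z$. Regard each $\vec v\in V$ as the function on $[0,N]$ with value $v_i$ on $(i-1,i]$. The Hobby--Rice theorem gives a sign function $s$, constant on each of $I_1,\dots,I_{z+1}$, that is orthogonal to all these functions. The same then holds for $-s$.

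Let $T_1<\cdots<T_{z+2}=1$ solve (\ref{eqn:thr}) with $z+1$ in place of $z$. For $\omega\in\{-1,+1\}$ define $\beta_\omega$ on $I_j$ by
\begin{equation*}
\beta_\omega:=\begin{cases}T_{j+1},&\text{if }\omega s=+1\text{ on }I_j,\\ T_j,&\text{if }\omega s=-1\text{ on }I_j.\end{cases}
\end{equation*}
Both functions are nondecreasing, because their values on $I_j$ lie in $\{T_j,T_{j+1}\}$. On every $I_j$,
\begin{equation*}
\sum_{\omega=\pm1}(\beta_\omega-\omega s)^2=(1+T_j)^2+(1-T_{j+1})^2=2\mu_{z+1}.
\end{equation*}
After replacing $s$ by $-s$ if necessary, we therefore have a nondecreasing function $\beta$ with values in $[0,1]$ such that
\begin{equation}\label{eqn:cont}
\int_0^N(1+\beta^2-2\beta s)\le\mu_{z+1}N .
\end{equation}

For $i=1,\dots,N$ put $\alpha_i:=\int_{i-1}^i\beta$ and $\xi_i:=\int_{i-1}^is$. The $\alpha_i$ are nondecreasing, and $\sum_i\alpha_i^2\le\int_0^N\beta^2$. The total variation of $\beta$ is at most one, so
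\begin{equation*}
\Big|\int_0^N\beta s-\sum_{i=1}^N\alpha_i\xi_i\Big|\le\sum_{i=1}^N\int_{i-1}^i|\beta-\alpha_i|\le1.
\end{equation*}
Together with (\ref{eqn:cont}), this gives
\begin{equation}\label{eqn:disc}
\sum_{i=1}^N(1+\alpha_i^2-2\alpha_i\xi_i)\le\mu_{z+1}N+2 .
\end{equation}

We have $\sum_{i\le N}v_i\xi_i=0$ for all $\vec v\in V$. Since $s$ has at most $z$ sign changes, at most $z$ of the $\xi_i$ differ from $\pm1$. Apply Lemma~\ref{lem:round} to the matrix whose rows are the first $N$ entries of the patterns, padded with zero rows if $|V|<z$. Extend the result by $x_i:=\alpha_i:=1$ for $i>N$. For every $\vec v\in V$,
\begin{equation*}
\delta(\vec v,\vec x)\ge N-\sum_{i=1}^Nv_ix_i\ge N-2K\sqrt z\ge d,
\end{equation*}
so $\vec x$ is missed. By Lemma~\ref{lem:round} and (\ref{eqn:disc}),
\begin{equation*}
D(\vec x)\le\sum_{i=1}^N(1+\alpha_i^2-2\alpha_ix_i)\le\mu_{z+1}N+2 .
\end{equation*}
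The second inequality of the theorem follows from $\mu_{z+1}N\le N-\eps_{z+1}d$ and (\ref{eqn:eps}).
\end{IEEEproof}

If $z=o(d^{2/5})$, then $\sqrt z=o(d/z^2)$. In this range Theorems~\ref{thm:nested} and~\ref{thm:converse} match, including the constant.

\begin{corollary}\label{cor:small}
If $n\ge3d/2$, $z\to\infty$ and $z=o(d^{2/5})$, then $R(z)=d-(\pi^2/4+o(1))\,d/z^2$.
\end{corollary}

For larger $z$, the term of order $\sqrt z$ in Theorem~\ref{thm:converse} can be realized. We add a covering code on the first $d$ positions. This forces every missed vector to have many errors beyond position $d$, and Lemma~\ref{lem:key} converts those errors into noise energy.

\begin{lemma}\label{lem:cover}
Let $U\subseteq\{-1,+1\}^d$ and $\gamma\ge0$ satisfy $\max_{\vec u\in U}\langle\vec u,\vec x'\rangle\ge\gamma$ for all $\vec x'\in\{-1,+1\}^d$. Let $V$ consist of the vectors of $U$, extended by ones, and the patterns $\vec f_k$ with $k\in G_m\cup\{0\}$. Then, with $E=\eps_md$,
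\begin{equation*}
R(V)\ge d-E-1+\tfrac13\big(\sqrt\gamma-\sqrt E\big)_+^2 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\vec x$ be missed by $V$. For the extension $\vec v$ of a suitable $\vec u\in U$ we have $d\le\delta(\vec v,\vec x)\le d-\gamma+2e(\vec x)$. Since also $\gamma\le d$, it follows that $\min\{2e(\vec x),d\}\ge\gamma$. By (\ref{eqn:flip}), Lemma~\ref{lem:key} applies with $G=G_m$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and $n\ge3d/2$.
\begin{enumerate}
\item[(a)] Every set $V$ of at most $\frac12d^{2/5}$ test patterns has $R(V)<d$. Its decoder therefore has a strictly smaller high-SNR error exponent than ML decoding, for every code with these parameters.
\item[(b)] For every integer $z$ with $7d^{2/5}\le z\le d$ there is an explicit set $V$ of at most $z$ flip patterns with $R(V)\ge d+\sqrt z/110$. Its decoder satisfies $P_V/P_{\mathrm{ML}}\to1$ as $\sigma\to0$, for every code with these parameters.
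\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:exponent}, it suffices to prove the bounds on $R(V)$.

(a) Let $z:=\lfloor\frac12d^{2/5}\rfloor$. For large $d$, Theorem~\ref{thm:converse} applies with $K=6$ and gives
\begin{equation*}
R(z)\le d-\big(\pi^2-6\sqrt2-o(1)\big)d^{1/5}<d .
\end{equation*}

(b) Let $q$ be the power of two with $z/16<q\le z/8$, and let $m:=z-2q$. Let $H$ be the Sylvester--Hadamard matrix of order $q$, whose first row and first column consist of ones. Extend it to a $q\times d$ matrix $\tilde H$ by appending $d-q$ columns of ones. Let $U$ consist of the rows of $\tilde H$ and their negatives.

We use the usual Parseval argument for first-order Reed--Muller codes. For $\vec x'\in\{-1,+1\}^d$ we have $\tilde H\vec x'=H(b,x_2',\dots,x_q')^{\mathsf T}$, where $b=x_1'+\sum_{i>q}x_i'$. Hence $\|\tilde H\vec x'\|_2^2=q(b^2+q-1)$, and some entry of $\tilde H\vec x'$ has absolute value at least $\sqrt{q-1}$. So Lemma~\ref{lem:cover} applies with $\gamma=\sqrt{q-1}$. The pattern $\vec f_0$ already arises from $U$, so $|V|\le2q+m=z$.

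Put $\theta:=q/z$. The function $(1-2\theta)\theta^{1/4}$ is log-concave and is at least $7/16$ at both ends of $[\frac1{16},\frac18]$. Thus
\begin{equation*}
mq^{1/4}\ge\tfrac7{16}z^{5/4}\ge\tfrac7{16}\,7^{5/4}\sqrt d>\tfrac{3\pi}2\sqrt d .
\end{equation*}
By (\ref{eqn:eps}), $\sqrt E\le\pi\sqrt d/(2m)\le q^{1/4}/3$. Lemma~\ref{lem:cover} now yields
\begin{equation*}
R(V)-d\ge\frac13\Big((q-1)^{1/4}-\frac{q^{1/4}}3\Big)^2-\frac{\sqrt q}9-1=\Big(\frac1{27}-o(1)\Big)\sqrt q .
\end{equation*}
Since $\sqrt q>\sqrt z/4$, this is at least $\sqrt z/110$ for large $d$.
\end{IEEEproof}

When $R(V)>d$, the trials form a list decoder. They return every codeword at squared distance less than $R(V)$ from $\vec y$. The next theorem gives the growth of the best such radius and completes (\ref{eqn:summary}).

\begin{theorem}\label{thm:large}
There is an absolute constant $c_0>0$ such that, for sufficiently large $d$ and $n\ge3d/2$,
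\begin{equation*}
R(z)-d=\begin{cases}\Theta(\sqrt z),&7d^{2/5}\le z\le d,\\ \Theta\big(\sqrt{d\ln(2z/d)}\big),&d\le z\le\exp(c_0d).\end{cases}
\end{equation*}
The implied constants are absolute and positive. The lower bounds are attained by flip patterns.
\end{theorem}
\begin{IEEEproof}
The first range follows from Theorems~\ref{thm:converse} and~\ref{thm:main}(b). Now let $d\le z\le\exp(c_0d)$.

For the upper bound, put $N:=d+\lceil K\sqrt{2d\ln(4z/d)}\,\rceil$ with $K$ as in (\ref{eqn:sp2}). If $c_0\le1$ is small enough and $d$ is large, then $N\le3d/2$. Restrict the patterns to the first $N$ positions and add zero rows to obtain a $2z\times N$ matrix. By (\ref{eqn:sp2}) there are signs $x_1,\dots,x_N$ with $|\sum_{i\le N}v_ix_i|\le N-d$ for all patterns. Extended by ones, this vector is missed. Taking $\alpha_i=0$ for $i\le N$ and $\alpha_i=1$ otherwise shows $D(\vec x)\le N$.

For the lower bound, the range $d\le z\le22d$ follows from $R(z)\ge R(d)$. For $z>22d$ put $\ell:=\lfloor\log_{11}(z/(2d))\rfloor$, so that $1\le\ell\le d$. Split the first $d$ positions into $\ell$ blocks, each of size at least $d/(2\ell)$. Fix $\vec x'\in\{-1,+1\}^d$ and choose $\vec u\in\{-1,+1\}^d$ uniformly at random.

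The sum $S$ of $u_ix_i'$ over a block of size $b$ is symmetric, with $\mathbb E S^2=b$ and $\mathbb E S^4\le3b^2$. The Paley--Zygmund inequality gives $\Pr(S\ge\sqrt b/2)\ge3/32>1/11$. The blocks are independent, so
\begin{equation*}
\Pr\big(\langle\vec u,\vec x'\rangle\ge\sqrt{\ell d/8}\big)\ge11^{-\ell}.
\end{equation*}
Choose $11^\ell d\le z/2$ such vectors independently. The probability that for some $\vec x'$ none of them reaches $\sqrt{\ell d/8}$ is at most $2^d\exp(-d)<1$. So Lemma~\ref{lem:cover} applies to some set $U$ with $|U|\le z/2$ and $\gamma=\sqrt{\ell d/8}$. Take $m=d$. Then $E\le1$, $|V|\le z/2+d+1\le z$, and $R(V)-d\ge(\frac13-o(1))\gamma$.
\end{IEEEproof}

\section{The Erasure-Only Case}\label{sec:erasure}

GMD decoding never flips a symbol. By Theorem~\ref{thm:nested} and Corollary~\ref{cor:small}, this costs nothing to first order as long as $z\to\infty$ and $z=o(d^{2/5})$. It does matter when the full ML exponent is required, even if the erased sets need not be nested.

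\begin{theorem}\label{thm:erasure}
Let $n\ge d\ge2$. Every set $V$ of erasure patterns with $R(V)\ge d$ has more than $\frac12\sqrt d-1$ elements. There is such a set with at most $10\lceil\sqrt d\,\rceil$ elements.
\end{theorem}
\begin{IEEEproof}
Suppose that $z:=|V|\le\frac12\sqrt d-1$. Define $s$ and $\vec\xi$ by the Hobby--Rice theorem as in the proof of Theorem~\ref{thm:converse}, but on $[0,d]$. Some interval $I_j$ has length at least $d/(z+1)\ge4z+4$. At one of its endpoints $t$ we therefore have $|\int_t^ds|\ge2z+2$. After negating $s$ if necessary, $k:=\lfloor t\rfloor$ satisfies $\sum_{i=k+1}^d\xi_i\ge2z+1$.

Obtain $\vec x$ by changing the at most $z$ coordinates $\xi_i\ne\pm1$ to $-1$ and extending by ones. All patterns are nonnegative, so $\sum_{i\le d}v_ix_i\le\sum_{i\le d}v_i\xi_i=0$, and $\vec x$ is missed. Moreover, $\sum_{i=k+1}^dx_i\ge1$. Take $\alpha_i=0$ for $i\le k$, $\alpha_i=1/d$ for $k<i\le d$, and $\alpha_i=1$ otherwise. Then $D(\vec x)\le d+1/d-2/d<d$, so $R(V)<d$.

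For the construction, let $L:=\lceil\sqrt d\,\rceil$ and $m:=4L$. Take the at most $8L$ patterns $\vec p_k$ with $k\in G_m'$. In addition, partition $\{1,\dots,d\}$ into the last $L$ singletons and at most $L$ intervals of length at most $L$. For every part $B$, take the pattern that erases exactly $\{1,\dots,d\}\setminus B$. Let $\vec x$ be missed by all these patterns.

Suppose that $e(\vec x)\ge1$. Then Lemma~\ref{lem:key} applies with $\eta=0$, $r\ge2$ and $\sqrt E\le\pi/8$. Since $\frac13(\sqrt2-\pi/8)^2>\pi^2/64$, it gives $D(\vec x)\ge d$.

Suppose that $e(\vec x)=0$. Then $\sum_{i\in B}x_i\le0$ for every part $B$. In particular, the last $L$ of $x_1,\dots,x_d$ equal $-1$. An incomplete part contributes at most $L$, so $\sum_{i=k+1}^dx_i\le0$ for every $k$. Summation by parts gives $\sum_{i\le d}\alpha_ix_i\le0$ for every nonnegative nondecreasing $\vec\alpha$. Again $D(\vec x)\ge d$.
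\end{IEEEproof}

\section{Conclusions and Outlook}\label{sec:concl}

For fixed test patterns applied in reliability order, and for $n\ge3d/2$, the number of BMD trials needed to attain the high-SNR exponent of ML decoding is $\Theta(d^{2/5})$. With erasures alone it is $\Theta(\sqrt d)$. When $z\to\infty$ and $z=o(d^{2/5})$, the least possible relative loss in the exponent is $(\pi^2/4+o(1))/z^2$. The optimal thresholds of \cite{ssz} have the same loss.

Two questions remain open. The constants $\frac12$ and $7$ in Theorem~\ref{thm:main} are not optimized, and we do not know whether the minimum number of patterns divided by $d^{2/5}$ converges. Also, our statements about error probabilities fix the code and let $\sigma\to0$. It would be useful to know at which code lengths and noise levels the Hadamard patterns begin to pay off.

\end{document}
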